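# Non-Gaussian time scales of empirical means for finite Markov chains: a uniform bound under a sector condition and a sum rule at low temperature

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask on how many time scales the partial sums of an observable of a finite Markov chain can fail to look like a Brownian motion. For chains satisfying a sector condition, started from a point typical for the equilibrium, we bound the number of such dyadic scales by a constant times one plus the logarithm of the asymptotic standard deviation, measured in units of the geometric mean of the modulus of the centered observable. The constant depends only on the sector constant and on the accuracy. The mixing time plays no role. We then consider chains with rare transitions, reversible or not, with a unique ground state, and observables with a strict minimum there. We locate the non-Gaussian scales at low temperature. They form a union of windows, whose total logarithmic length exceeds that of independent sampling by exactly the exponent of the integrated autocorrelation time. This shows that the order of the first bound is optimal.

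*Mathematics Subject Classification:* 60F17, 60J10, 65C05

*Keywords:* Autocorrelation time – Invariance principle – Batch means – Rare transitions – Sector condition

## 1. Introduction

Let $Q$ be an irreducible aperiodic Markov kernel on a finite set $E$, with equilibrium $\mu$, and let $h:E\to\mathbb R$ be non-constant. The empirical mean $S_n(h)=n^{-1}\sum_{k<n}h(X_k)$ satisfies a central limit theorem with variance $\sigma^2=2c_{\mathrm{int},h}$, where
$$c_{\mathrm{int},h}=\tfrac12\mathrm{Var}_\mu(h)+\sum_{k\ge1}\mathrm{cov}_\mu\big(h(X_0),h(X_k)\big).$$
The ratio $\rho_{\mathrm{int},h}=c_{\mathrm{int},h}/\mathrm{Var}_\mu(h)$ is the integrated autocorrelation time.

Gaudron and Trouvé [9] studied these quantities for kernels $Q_\beta$ whose transitions are exponentially small in an inverse temperature $\beta$. When the ground state is unique, they find for the energy $U$ that $\rho_{\mathrm{int},U}$ is of order $e^{\beta(I^*+U_*)}$, with explicit constants $I^*$ and $U_*$. They observe that this exponent is usually smaller than that of the slowest mode. In their work $n$ tends to infinity before $\beta$, and the estimation of $\sigma^2$ from the sample is left aside.

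In a simulation $n$ is finite, and the error bar is computed from the run itself, for instance by batch means. This is justified as soon as the partial sums resemble a Brownian motion, whatever its variance. One might expect the resemblance to hold beyond some threshold and to fail before it. This is not so. In Section 4 we give a chain on three states whose error bars are wrong, then right, then wrong again long after the relaxation time, and finally right. We therefore ask the following question.

*Over how many orders of magnitude of $n$ does the Brownian approximation fail?*

The answer is given by
$$\Lambda_h=\sum_{x\in E}\mu(x)\ln\frac{\sigma}{|h(x)-\mu(h)|}=\frac12\ln(2\rho_{\mathrm{int},h})+\sum_{x\in E}\mu(x)\ln\frac{\mathrm{Var}_\mu(h)^{1/2}}{|h(x)-\mu(h)|}.\tag{1}$$
The last sum depends only on the law of $h$ under $\mu$. It is finite unless $h$ takes the value $\mu(h)$.

Theorem 1 states that, under a sector condition with constant $K$, the invariance principle holds with accuracy $\varepsilon$, from most starting points, at all but $C(K,\varepsilon)(1+\Lambda_h^+)$ dyadic scales. All reversible chains with non-negative spectrum have $K=1$. All lazy chains, reversible or not, have $K\le2|E|$.

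Theorem 2 concerns low temperature, with a unique ground state at which $h$ has a strict minimum. The exponents $t$ for which the approximation fails at $n\approx e^{\beta t}$ form an explicit finite union of intervals, of total length $I^*+2U_*$. Independent sampling would give the length $U_*$. Thus the exponent $I^*+U_*$ of [9] has an exact meaning: it is the additional length of the range in which the error bars are wrong.

Let us describe the method. A martingale approximation in $L^2$ does not suit the problem, because the variance of a partial sum may come from trajectories which a typical run never follows. We work instead with its conditional characteristic function at an independent geometric time, under diffusive scaling. Up to controlled errors, this is a resolvent of a perturbed skew-adjoint operator, in which the time scale is just the spectral parameter. The relevant spectral measure has mass at most a constant times $1+\Lambda_h^+$, so the resolvent can vary at only few scales. At every other scale the partial sums are close to a self-similar process with independent increments, hence to a Brownian motion.

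Section 2 contains the definitions. The two theorems are stated in Sections 3 and 4 and proved in Section 5. Section 6 discusses the hypotheses, and two auxiliary lemmas are placed in the appendices.

Let us mention the closest earlier work. Kipnis and Varadhan [14] proved the invariance principle for reversible chains with $\sigma^2<\infty$, and Varadhan [18] extended it under a sector condition. Atchadé [3] deduced the validity of self-normalized confidence intervals; see [5] for recent results on reversible central limit theorems. These statements concern one chain as $n\to\infty$. Berry–Esseen bounds such as [15] apply to a given $n$, but involve the spectral gap. Limit laws for triangular arrays of finite chains go back to Dobrushin and to Meshalkin [17]. Dupuis and Wu [6] use regeneration to bound the first two moments of empirical means of small noise diffusions, for runs longer than the metastable time scales. We know of no earlier bound on the number of non-Gaussian scales, nor of the sum rule. The idea of counting exceptional scales with a monotone quantity is familiar from oscillation inequalities in ergodic theory [13] and from the entropy method of [11]. Our block operator is modelled on the perturbed Dirac operators of [4].

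## 2. Definitions and basic estimates

**Notation 1.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the complex space $L^2(\mu)$, and
$$\mathcal E(f)=\mathrm{Re}\langle f,(I-Q)f\rangle,\qquad \mathcal E_2(f)=\|f\|^2-\|Qf\|^2 .$$
Note that $2\mathcal E(f)=\mathcal E_2(f)+\|(I-Q)f\|^2$. We put $\tilde h=h-\mu(h)$ and $\Sigma_k=\sum_{l<k}\tilde h(X_l)$, interpolated linearly between integer times.

**Definition 1.** *Let $K\ge1$. We say that $Q$ satisfies $(S_K)$ if, for all $f$ and $g$,*
$$|\langle f,(I-Q)g\rangle|\le K\,\mathcal E_2(f)^{1/2}\mathcal E_2(g)^{1/2}.$$

*Remark 1.* The condition holds in the following two cases.

(a) If $Q$ is reversible with spectrum in $[-1+1/K,1]$, then $0\le I-Q\le K(I-Q^2)$, and $(S_K)$ follows. In particular $K=1$ for lazy reversible chains, for random scan heat-bath dynamics and for the Swendsen–Wang dynamics.

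(b) If $Q(x,x)\ge\theta_0>0$ for all $x$, then $(S_K)$ holds with $K=|E|/\theta_0$. Indeed, the flow $\mu(x)Q(x,x')$ is a positive combination of simple directed cycles. On each cycle, subtract from $f$ one of its values and apply the Cauchy–Schwarz inequality. This gives $|\langle f,(I-Q)g\rangle|\le2|E|\,\mathcal E(f)^{1/2}\mathcal E(g)^{1/2}$. Moreover $\mathcal E_2(f)=\sum_x\mu(x)\mathrm{Var}_{Q(x,\cdot)}(f)\ge2\theta_0\mathcal E(f)$.

**Definition 2.** *Let $\delta_n(x)$ be the infimum over $s>0$ of the Prokhorov distance, on $C[0,1]$, between the Wiener measure and the law under $P_x$ of $(\Sigma_{n\tau}/s)_{0\le\tau\le1}$. An integer $n$ is called $\varepsilon$-bad if*
$$\mu\{x\mid\delta_n(x)>\varepsilon\}>\varepsilon .$$
*We denote by $N_\varepsilon(h)$ the number of $k\ge0$ such that $[2^k,2^{k+1})$ contains an $\varepsilon$-bad integer.*

The normalization $s$ may depend on $n$ and $x$. It need not be close to $\sigma\sqrt n$.

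*Remark 2.* Linear paths have Wiener measure zero. Hence there is $\varepsilon_0\in(0,1/2)$ such that $\delta_n(x)>\varepsilon_0$ whenever, with $P_x$-probability at least $1/2$,
$$\sup_{\tau\le1}|\Sigma_{n\tau}-\tau\Sigma_n|\le\varepsilon_0\sup_{\tau\le1}|\Sigma_{n\tau}| .$$

**Notation 2.** Fix $b\ge2$. Let $\bar Y$ and $\hat s$ be the sample mean and the sample standard deviation of $\Sigma_{nj/b}-\Sigma_{n(j-1)/b}$, $1\le j\le b$. The batch means statistic is $\mathbf T_n=\sqrt b\,\bar Y/\hat s$, with $\mathbf T_n=\infty$ if $\hat s=0$. The usual confidence interval [10] contains $\mu(h)$ when $|\mathbf T_n|$ is below the corresponding quantile of Student's law with $b-1$ degrees of freedom.

**Notation 3.** Following [9], a family $(Q_\beta)_{\beta\ge0}$ is *admissible* if
$$\kappa^{-1}q(x,x')e^{-\beta V(x,x')}\le Q_\beta(x,x')\le\kappa\, q(x,x')e^{-\beta V(x,x')},$$
where $\kappa\ge1$, $q$ is an irreducible kernel, and $V\ge0$ is infinite exactly where $q$ vanishes. We write $f\propto g$ if $f/g$ stays between two positive constants for large $\beta$.

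The equilibrium satisfies $\mu_\beta(x)\propto e^{-\beta U(x)}$ for a function $U\ge0$, the virtual energy [8]. Suppose that $U$ vanishes at a single point $x_0$, the ground state. For $x\ne x_0$, let $A(x)$ be the minimum, over paths $(g_k)$ from $x$ to $x_0$, of $\max_k\big(U(g_k)+V(g_k,g_{k+1})\big)$. Then $A(x)\ge U(x)>0$. We set
$$U_*=\min_{x\ne x_0}U(x),\qquad I^*=\max_{x\neq x_0}\big(A(x)-2U(x)\big).$$
This is the constant $I^*$ of [9], by formula (26) there.

Let $m_x$ be the mean number of visits to $x$ before reaching $x_0$, starting from $x$. Lemmas 1(i) and 9 of [9] give
$$m_x\propto e^{\beta(A(x)-U(x))}.\tag{2}$$

## 3. The number of non-Gaussian time scales

**Theorem 1.** *For all $K\ge1$ and $\varepsilon>0$ there exists $C(K,\varepsilon)<\infty$ with the following property. For every finite set $E$, every irreducible kernel $Q$ on $E$ satisfying $(S_K)$ and every non-constant $h:E\to\mathbb R$,*
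$$N_\varepsilon(h)\le C(K,\varepsilon)\,(1+\Lambda_h^+).$$

The proof occupies Sections 5.1 to 5.4. One step uses compactness, so we obtain no explicit value for $C(K,\varepsilon)$.

**Corollary 1.** *Assume $(S_K)$ and let $F_{b-1}$ be Student's distribution function. The inequality*
$$\sup_z|P_\mu(\mathbf T_n\le z)-F_{b-1}(z)|\le\varepsilon$$
*holds for all $n$ outside at most $C(K,\varepsilon,b)(1+\Lambda_h^+)$ dyadic intervals.*

Indeed, $\mathbf T_n$ is a scale invariant functional of the path. Under the Wiener measure this functional is almost surely continuous and has the continuous distribution function $F_{b-1}$. It suffices to apply Theorem 1 with a smaller accuracy.

**Corollary 2.** *Assume $(S_K)$ and let $h$ be the indicator of a set of mass $p\in(0,1/2]$. Then*
$$N_\varepsilon(h)\le C'\ln(2+\rho_{\mathrm{int},h}/p),$$
*where $C'$ depends only on $K$ and $\varepsilon$. In particular, some $n\le(2+\rho_{\mathrm{int},h}/p)^{C'}$ is not $\varepsilon$-bad, however large the mixing time.*

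This follows from $\Lambda_h\le\frac12\ln(4\rho_{\mathrm{int},h}/p)$. It applies for instance to the energy level functions considered in [9].

## 4. Non-Gaussian time scales at low temperature

In this section neither reversibility nor $(S_K)$ is assumed.

**Notation 4.** For $t\in[0,\infty]$, let
$$\omega(t)=\max_{x\ne x_0}\big(t\wedge A(x)-2U(x)\big).$$
Let $\mathcal T$ be the finite set of the numbers $A(x)-2U(x)+2U(x')$, for $x,x'\ne x_0$. Outside $\mathcal T$, the function $\omega$ has slope $0$ or $1$. We put
$$\mathcal B=\{t\in(0,\infty)\setminus\mathcal T\mid\omega'(t)=1\}.$$

**Theorem 2.** *Let $(Q_\beta)$ be an admissible family with a unique ground state $x_0$, and let $|E|\ge2$. Let $h$ be independent of $\beta$, with $h(x)>h(x_0)$ for all $x\ne x_0$. Let $n=n(\beta)$ satisfy $\beta^{-1}\ln n\to t\in(0,\infty]\setminus\mathcal T$. There is a deterministic $s=\sqrt n\,e^{\beta(\omega(t)+o(1))/2}$ such that the following holds as $\beta\to\infty$, under $P_{x_0}$ and under $P_{\mu_\beta}$.*

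(i) *If $t\notin\mathcal B$, then $(\Sigma_{n\tau}/s)_{\tau\le1}$ converges in law to a standard Brownian motion. The coverage of the batch means interval tends to its nominal value.*

(ii) *If $t\in\mathcal B$, then $\Sigma_{n\tau}/s\to-\tau$ in probability, uniformly in $\tau\le1$. The coverage tends to $0$.*

**Corollary 3 (sum rule).** *Under the same assumptions, the Lebesgue measure of $\mathcal B$ is*
$$|\mathcal B|=I^*+2U_*=U_*+\lim_{\beta\to\infty}\frac1\beta\ln\rho_{\mathrm{int},h}.$$
*Moreover $\Lambda_h\to\infty$ and, for $0<\varepsilon\le\varepsilon_0$,*
$$N_\varepsilon(h)=\Big(\frac2{\ln2}+o(1)\Big)\Lambda_h .$$

Both results apply to $h=U$. For independent sampling from $\mu_\beta$ we have $A=U$, and $\mathcal B=(0,U_*)$ up to finitely many points. This first window is always present, since a shorter run does not leave $x_0$. The other windows are due to the dynamics, and their total length is the exponent of $\rho_{\mathrm{int},h}$.

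*Example.* Let $E=\{0,1,2\}$ and $a\ge3$. Let the non-zero off-diagonal transitions be
$$Q_\beta(0,1)=\tfrac14e^{-\beta},\quad Q_\beta(1,0)=\tfrac14,\quad Q_\beta(0,2)=\tfrac14e^{-(2a+1)\beta},\quad Q_\beta(2,0)=\tfrac14e^{-(a+1)\beta}.$$
Then $U(1)=A(1)=1$, $U(2)=a$ and $A(2)=2a+1$. Up to finitely many points,
$$\mathcal B=(0,1)\cup(2a-1,2a+1).$$
The relaxation time is of order $e^{(a+1)\beta}$, so the second window comes after it. For every $a$ we have $\rho_{\mathrm{int},U}\propto e^{2\beta}$. The chain is reversible and lazy, so Corollary 3 shows that the linear dependence on $\Lambda_h$ in Theorem 1 cannot be improved, even for $K=1$.

## 5. Proofs of the results

In Sections 5.1 to 5.4 we assume $(S_K)$ and $\mu(h)=0$. We also assume that $h$ does not vanish, since otherwise $\Lambda_h=\infty$. The letter $C$ denotes constants depending only on $K$.

### 5.1. A skew-adjoint operator and its spectral measure

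**Lemma 1.** *The operator $I+Q$ is invertible. Let $L=(I-Q)(I+Q)^{-1}$ and $D=\big((L+L^*)/2\big)^{1/2}$. The kernel of $D$ consists of the constants, and $L=DBD$ with $B-I$ skew-adjoint. Moreover*
$$\|D\|\le C,\qquad\|B\|\le C,\qquad\mathcal E_2(f)\le C\|Df\|^2,\qquad\|D^{-1}h\|\le C\sigma .$$

*Proof.* We have $\mathcal E_2(g)=\mathrm{Re}\langle(I+Q)g,(I-Q)g\rangle$ and
$$\|(I-Q)g\|^2\le2\mathcal E(g)\le2K\mathcal E_2(g).$$
Hence $\|(I-Q)g\|\le2K\|(I+Q)g\|$. This gives the invertibility and $\|L\|\le2K$.

If $f=(I+Q)g$, then $\|Df\|^2=\mathcal E_2(g)$. Since $f=2g-(I-Q)g$,
$$\mathcal E_2(f)^{1/2}\le2\mathcal E_2(g)^{1/2}+\|(I-Q)g\|\le C\|Df\|.$$
For $f'=(I+Q)g'$, the condition $(S_K)$ now gives
$$|\langle f,Lf'\rangle|=|\langle f,(I-Q)g'\rangle|\le C\|Df\|\,\|Df'\|.$$
This yields the factorization, with $B=I$ on $\ker D$, and also $\ker D\subset\ker L$. Conversely $L1=L^*1=0$.

Finally $\mathrm{Re}\,B^{-1}\ge\|B\|^{-2}$. Taking inverses on centered functions, we get
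$$\sigma^2=\langle h,L^{-1}h\rangle\ge\|B\|^{-2}\|D^{-1}h\|^2.\qquad\square$$

**Notation 5.** On $L^2(\mu)\oplus L^2(\mu)$ consider the vector $e=(1,0)$ and, for $\eta>0$, the skew-adjoint operator
$$M(u,v)=(-\mathrm i\eta hu+Dv,\,-Du).$$
The dependence on $\eta$ is usually left implicit. For a vector $f$ depending on $\eta$, we put
$$\|f\|_*^2=\int_0^\infty\|f\|^2\,\frac{d\eta}\eta .$$
Define a measure on $(0,\infty)$ by $\nu(J)=\|1_J(|M|)e\|_*^2$. For $w>0$, set
$$\alpha(w)^2=\int\min\Big(w\lambda,\frac1{w\lambda}\Big)^2\nu(d\lambda),\qquad(u^0_w,v^0_w)=(I+wM)^{-1}e .$$
The parameter $w$ will correspond to the time scale $w^2$.

**Lemma 2.** *We have*
$$\int\frac{\nu(d\lambda)}{1+\lambda^2}\le\Lambda_h+C\qquad\text{and}\qquad\|v_w^0\|_*^2\le\frac12+\alpha(w)^2 .$$

*Proof.* Let $\nu_\eta$ be the spectral measure of $|M|$ at $e$, and let
$$F(w,\eta)=\mathrm{Re}\langle e,(I+wM)^{-1}e\rangle=\int\frac{\nu_\eta(d\lambda)}{1+w^2\lambda^2}\in[0,1].$$
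We have $v^0_w=wDu_w^0$ and $(I+w^2D^2-\mathrm iw\eta h)u^0_w=1$. Write $u_w^0=f_1+\mathrm if_2$ with $f_1,f_2$ real. Then
$$f_2=w\eta(I+w^2D^2)^{-1}hf_1,\qquad f_1=G^{-1}1,\qquad F=\langle1,G^{-1}1\rangle,$$
where
$$G=I+w^2D^2+w^2\eta^2\,h(I+w^2D^2)^{-1}h .$$

For $w=1$ we have $G\ge I+\eta^2h^2/(1+\|D\|^2)$. On the other hand, $(1,\mathrm i\eta D^{-1}h)$ belongs to $\ker M$, so $\nu_\eta(\{0\})\ge(1+\eta^2\|D^{-1}h\|^2)^{-1}$. Therefore
$$\int\frac{\nu(d\lambda)}{1+\lambda^2}\le\sum_x\mu(x)\int_0^\infty\Big(\frac1{1+\eta^2h(x)^2/(1+\|D\|^2)}-\frac1{1+\eta^2\|D^{-1}h\|^2}\Big)\frac{d\eta}\eta .$$
The inner integral equals $\ln\big(\|D^{-1}h\|(1+\|D\|^2)^{1/2}/|h(x)|\big)$. Lemma 1 gives the first claim.

Differentiating $\langle1,G^{-1}1\rangle$, we find
$$-\frac\eta2\,\partial_\eta F=\|f_2\|^2+w^2\|Df_2\|^2,\qquad-\frac w2\,\partial_wF=\|f_2\|^2+w^2\|Df_1\|^2 .$$
The first identity gives $w^2\|Df_2\|_*^2\le1/2$. The second gives
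$$w^2\|Df_1\|_*^2\le\int\frac{w^2\lambda^2}{(1+w^2\lambda^2)^2}\,\nu(d\lambda)\le\alpha(w)^2 .$$
Adding the two bounds proves the second claim. $\square$

### 5.2. Counting the scales at which the resolvent varies

Let $\mathcal A(u,v)=(u,B^{-1}v)$. Then $\mathcal Ae=e$, $\|\mathcal A\|\le1$ and $\mathrm{Re}\,\mathcal A\ge1/C$. Since $M$ is skew-adjoint, the operators
$$R_w=(I+w\mathcal A^{-1}M)^{-1}=(\mathcal A+wM)^{-1}\mathcal A$$
have norm at most $C$. They commute, and $I-R_w=wR_w\mathcal A^{-1}M$. We put
$$\Delta_w=R_w(I-R_w),\qquad\mathfrak d(w)=\alpha(w)+\|\Delta_we\|_* .$$

**Lemma 3.** *For $0<\delta<1$, at most $C(K,\delta)(1+\Lambda_h^+)$ integers $k\ge0$ satisfy $\mathfrak d(2^k)>\delta$.*

*Proof.* Summing geometric series and using Lemma 2, we get
$$\sum_{k\ge0}\alpha(2^k)^2+\nu((0,1])\le C(1+\Lambda_h^+).\tag{3}$$
Let $\Pi_w=1_{[0,1/w]}(|M|)$. By the spectral theorem, each of the three vectors
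$$wM\Pi_we,\qquad(wM)^{-1}(I-\Pi_w)e,\qquad\Pi_we-(u_w^0,v_w^0)$$
has norm $\|\cdot\|_*$ at most $\alpha(w)$. Write
$$e=\Pi_we+\mathcal A^{-1}(I-\Pi_w)e+g_w,\qquad g_w=(\mathcal A^{-1}-I)\Pi_we .$$
We have
$$\Delta_w\Pi_we=R_w^2\mathcal A^{-1}wM\Pi_we,\qquad\Delta_w\mathcal A^{-1}(I-\Pi_w)e=(I-R_w)^2(wM)^{-1}(I-\Pi_w)e .$$
Hence
$$\mathfrak d(w)\le C\alpha(w)+\|\Delta_wg_w\|_* .\tag{4}$$
The vector $g_w$ involves only the second component of $\Pi_we$. By Lemma 2, $\|g_w\|_*\le C(1+\alpha(w))$.

Discard the integers $k$ with $\alpha(2^k)>\delta$. Group the others according to the integer part of $\delta^{-2}\nu((2^{-k},1])$. By (3), the number of discarded integers and the number of groups are both at most $C\delta^{-2}(1+\Lambda_h^+)$.

In a given group, choose one index $k_0$ and put $g=g_{2^{k_0}}$. Then $\|g\|_*\le C$, and $\|g_{2^k}-g\|_*\le C\delta$ for every $k$ in the group. For these $k$, (4) gives
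$$\mathfrak d(2^k)\le C\delta+\|\Delta_{2^k}g\|_* .$$
Apply Lemma 6 of Appendix A in the Hilbert space with norm $\|\cdot\|_*$. It shows that the last term exceeds $\delta$ for at most $C(K,\delta)$ values of $k$. Replacing $\delta$ by $\delta/(C+1)$ ends the proof. $\square$

### 5.3. A Feynman–Kac representation

For $w\ge2$, put
$$\theta=w^{-2},\qquad r=\frac{1-\theta}{1+\theta},\qquad y=\frac{\eta h}w,\qquad W=\frac{1+\mathrm iy}{1-\mathrm iy}=e^{2\mathrm i\arctan y}.$$
Let $Z_k=W(X_1)\cdots W(X_k)$, with $Z_0=1$, and define
$$\phi_w(x)=(1-r)\sum_{k\ge0}r^kE_x(Z_k),\qquad u_w=\frac{\phi_w}{1-\mathrm iy}.$$
Since $|\phi_w|\le1$, we have the pointwise bounds
$$|u_w|\le1,\qquad|\eta hu_w|\le w .\tag{5}$$

The Markov property gives $\phi_w=1-r+rQ(W\phi_w)$. Equivalently,
$$(I+rQ)^{-1}(I-rQ)u_w-\mathrm iyu_w=\theta .$$
Now
$$(I+rQ)^{-1}(I-rQ)=(\theta+L)(I+\theta L)^{-1}=\theta+DB_wD,\qquad B_w^{-1}=\frac{B^{-1}+\theta D^2}{1-\theta^2}.$$
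Set $v_w=wB_wDu_w$ and $\mathcal A_w(u,v)=(u,B_w^{-1}v)$. The equation becomes $(\mathcal A_w+wM)(u_w,v_w)=e$. Its first row reads
$$\mathrm i\eta hu_w=Dv_w+(u_w-1)/w .\tag{6}$$

**Lemma 4.** *Consider a sequence of chains satisfying $(S_K)$, with observables $h$ and numbers $w\to\infty$ such that $\mathfrak d(w)\to0$. Then $\|v_w\|_*$ is bounded. Moreover, uniformly for $c$ in compact subsets of $(0,\infty)$,*
$$\|u_{cw}-u_w\|_*+\|v_{cw}-v_w\|_*+w\|D(u_w-cu_{cw})\|_*\longrightarrow0 .$$

*Proof.* For $\mathcal A',\mathcal A''\in\{I,\mathcal A,\mathcal A_w\}$ we have
$$(\mathcal A'+wM)^{-1}e-(\mathcal A''+wM)^{-1}e=(\mathcal A'+wM)^{-1}(\mathcal A''-\mathcal A')(\mathcal A''+wM)^{-1}e .$$
Here $\|(\mathcal A'+wM)^{-1}\|\le C$, and $\mathcal A''-\mathcal A'$ acts only on the second component. By Lemma 2, the second component of $R_we$ thus has norm $\|\cdot\|_*$ at most $C(1+\alpha(w))$. Since $\|\mathcal A_w-\mathcal A\|\le Cw^{-2}$, we also get
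$$\|(u_w,v_w)-R_we\|_*\le Cw^{-2}(1+\alpha(w)).$$
The same estimate holds at $cw$, where $\alpha(cw)\le(c\vee c^{-1})\alpha(w)$. The resolvent identity gives
$$R_{cw}-R_w=(1-c)\big(R_{cw}+c^{-1}(I-R_{cw})\big)\Delta_w ,$$
so $\|R_{cw}e-R_we\|_*\to0$. This proves the boundedness and the convergence of the first two terms. For the third, use $wD(u_w-cu_{cw})=B_w^{-1}v_w-B_{cw}^{-1}v_{cw}$. $\square$

### 5.4. Brownian behavior at the remaining scales

**Lemma 5.** *In the situation of Lemma 4, let $n$ be integers in $[w^2,4w^2)$. Then $\mu(\delta_n>\varepsilon)\to0$ for every $\varepsilon>0$.*

*Proof.* Suppose that $\mu(\delta_n>\varepsilon)$ stays bounded away from $0$ along a subsequence. All limits below are taken along it, or along further subsequences. We write $u,v,\phi$ for $u_w,v_w,\phi_w$, and $u(x,\eta)$ when the dependence on $\eta$ matters.

*Step 1: the starting point and the normalization.* For an integer $p\ge1$, let $g_p=u-p^{-1}u_{w/p}$, which is defined once $w\ge2p$. Put
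$$\xi_p=\max_{k\le pw^2}|g_p(X_k)-g_p(X_0)|^2+w^{-2}\sum_{k\le pw^2}|D(v-v_{w/p})(X_k)|^2,$$
$$\zeta_p=w^{-2}\sum_{k\le pw^2}|Dv(X_k)|^2 .$$
Consider the three functions of $x$
$$\int_0^\infty E_x(\xi_p)\frac{d\eta}\eta,\qquad\int_{1/p}^p\int_0^\infty|u_{cw}(x,\eta)-u(x,\eta)|^2\frac{d\eta}\eta\,dc,\qquad\int_0^\infty E_x(\zeta_p)\frac{d\eta}\eta .\tag{7}$$
By Lemmas 1 and 4 and by Lemma 7 of Appendix B, the $\mu$-means of the first two tend to $0$ for each $p$. The mean of the third is at most a constant times $p$.

By Markov's inequality and a diagonal argument, we can choose points $x$ with $\delta_n(x)>\varepsilon$ such that, for every $p$, the first two quantities in (7) tend to $0$ and the third stays bounded.

Multiplying $h$ by a positive constant amounts to dilating $\eta$. It changes neither (7) nor $\delta_n$. The integral $\int_1^2|u(x,\eta)|\,d\eta$ depends continuously on this constant. It tends to $1$ when the constant tends to $0$, and by (5) it tends to $0$ when the constant tends to $\infty$. We may therefore assume that
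$$\int_1^2|u(x,\eta)|\,d\eta=\frac12 .\tag{8}$$

*Step 2: control along the trajectory.* Let $p\ge T>0$. Using (5) at $w/p$, and (6) at $w$ and at $w/p$, we obtain
$$\max_{k\le Tw^2}|u(X_k)-u(X_0)|\le\frac2p+\xi_p^{1/2},\qquad\max_{k\le Tw^2}|yu|(X_k)\le\frac1p+\xi_p^{1/2}+\frac{4p}{w^2}.$$
By (6) again,
$$\sum_{k\le Tw^2}|yu|^2(X_k)\le2\zeta_p+o(1).$$
As $p$ is arbitrary, we deduce that
$$\max_{k\le Tw^2}|u(X_k)-u(x)|\to0,\qquad\sum_{k\le Tw^2}|yu|^3(X_k)\to0\tag{9}$$
in measure for $d\eta\otimes P_x$, on compact sets of values of $\eta$.

Call $\eta$ *regular* if (9) holds in $P_x$-probability for all $T$, and if
$$u_{cw}(x,c\eta)-u(x,c\eta)\to0\quad\text{for almost every }c>0 .\tag{10}$$
After extraction of a subsequence, almost every $\eta$ is regular. For (10) we use the second quantity in (7) and Fubini's theorem.

*Step 3: asymptotically independent increments.* Let $\eta$ be regular, and suppose that $u(x,\eta)\to z\ne0$. Then (9) gives $\sum_{k\le Tw^2}|y(X_k)|^3\to0$. Hence, in probability and uniformly in $k\le Tw^2$, for every $T$,
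$$\phi(X_k)\to z,\qquad Z_k-e^{2\mathrm i\eta\Sigma_k/w}\to0,\qquad h(X_k)/w\to0 .\tag{11}$$

The equation for $\phi$ shows that
$$r^kZ_k\phi(X_k)+(1-r)\sum_{l<k}r^lZ_l$$
is a martingale. Let $\tau\le Tw^2$ be stopping times, and let $Y$ be variables measurable at time $\tau$, with $|Y|\le1$. Put $f(k)=r^kE_x(YZ_{\tau+k}/Z_\tau)$. The strong Markov property and (11) give
$$zf(k)+(1-r)\sum_{l<k}f(l)=zf(0)+o(1),$$
uniformly in $k\le Tw^2$. Since $1-r\sim2w^{-2}$, the discrete Gronwall lemma yields $f(k)=f(0)e^{-2k/(zw^2)}+o(1)$. Put $\psi=(1-z)/z$. We have shown that, uniformly in $k\le Tw^2$,
$$E_x\big(Ye^{2\mathrm i\eta(\Sigma_{\tau+k}-\Sigma_\tau)/w}\big)=E_x(Y)\,e^{-2\psi k/w^2}+o(1).\tag{12}$$
In particular $\mathrm{Re}\,\psi\ge0$.

The pairs $(w,\eta)$ and $(cw,c\eta)$ give the same $y$ and the same $Z_k$. Use (11), and (12) with $\tau=0$ and $Y=1$, in the definition of $u_{cw}$. For every $c>0$ we get
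$$u_{cw}(x,c\eta)\longrightarrow\int_0^\infty2c^{-2}e^{-2t/c^2}e^{-2\psi t}\,dt=\frac1{1+c^2\psi}.\tag{13}$$

*Step 4: identification of the limit.* By (8), there is a regular $\eta_0\in[1,2]$ such that $u(x,\eta_0)$ has a non-zero limit along a subsequence. Applying (10) and (13) at $\eta_0$, we find $\gamma\in\mathbb C$, with $\mathrm{Re}\,\gamma\ge0$, such that
$$u(x,\eta)\longrightarrow\frac1{1+\gamma\eta^2}\quad\text{for almost every }\eta>0 .$$
By (8), $\gamma\ne0$. Step 3 now applies to almost every $\eta$, and (12) holds with $\psi=\gamma\eta^2$.

By Lévy's theorem, for which almost everywhere convergence suffices, $\Sigma_{w^2}/w$ converges in law. The characteristic function of the limit is $e^{-\gamma\xi^2/2}$ for $\xi>0$. It is $1+O(\xi^2)$ at the origin, so the limit has a finite second moment, equal to $\gamma$. Thus $\gamma$ is real and positive.

Taking for $Y$ a product of complex exponentials of earlier increments, (12) shows that the finite-dimensional laws of $(\Sigma_{tw^2}/w)_{t\le4}$ converge to those of a Brownian motion with variance $\gamma$. Taking $Y=1$ and $k=o(w^2)$, it shows that $(\Sigma_{\tau+k}-\Sigma_\tau)/w\to0$ in probability. Together with the last part of (11), this is Aldous' tightness criterion [1]. The convergence therefore holds in $C[0,4]$.

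Since $1\le n/w^2<4$, Brownian scaling gives $\delta_n(x)\to0$. This contradicts the choice of $x$. $\square$

*Proof of Theorem 1.* By Lemma 5, there exist $\delta\in(0,1)$ and $k_0$, depending only on $K$ and $\varepsilon$, with the following property: if $k\ge k_0$ and $\mathfrak d(2^k)\le\delta$, then $[4^k,4^{k+1})$ contains no $\varepsilon$-bad integer. Otherwise we could build a sequence contradicting the lemma. Each such interval is the union of two dyadic intervals, so Lemma 3 gives
$$N_\varepsilon(h)\le2k_0+2C(K,\delta)(1+\Lambda_h^+).\qquad\square$$

### 5.5. Low temperature

*Proof of Theorem 2.* Since $\mu_\beta(x_0)\to1$, it is enough to start from $x_0$. Put
$$m=\mu_\beta(h)-h(x_0)\propto e^{-\beta U_*}.$$
Then $\tilde h(x_0)=-m$, while $\tilde h(x)\propto1$ for $x\ne x_0$.

Cut the trajectory into independent excursions from $x_0$. Let $\ell_x$ be the number of visits to $x\neq x_0$ in one excursion, and let $p_x=P(\ell_x>0)$. We have $E\ell_x=\mu_\beta(x)/\mu_\beta(x_0)$. Given $\ell_x>0$, the variable $\ell_x$ is geometric with mean $m_x$. By (2),
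$$p_x\propto e^{-\beta A(x)},\qquad E\ell_x^{\,j}\propto p_xm_x^{\,j}\quad(j=1,2,3).$$

Let $E_-=\{x\ne x_0\mid A(x)<t\}$ and $E_+=\{x\ne x_0\mid A(x)>t\}$. Since $t\notin\mathcal T$, these sets partition $E\setminus\{x_0\}$. We have $np_x\to\infty$ on $E_-$ and $np_x\to0$ on $E_+$. Put
$$\omega_-=\max_{E_-}\,(A-2U),\qquad\omega_+=\max_{E_+}\,(t-2U),$$
with $\max\emptyset=-\infty$. Then $\omega_-\ne\omega_+$ and $\omega(t)=\omega_-\vee\omega_+$. Moreover $t\in\mathcal B$ if and only if $\omega_+>\omega_-$.

With probability tending to $1$, the first $n$ excursions avoid $E_+$. On this event, the increment of $\Sigma$ over one of them is $Y-m$, where
$$Y=\sum_{x\in E_-}\tilde h(x)\ell_x\ge0 .$$
Without truncation, the increment over an excursion has mean zero. Hence $E(Y-m)=-d$, where
$$d=\sum_{x\in E_+}\tilde h(x)E\ell_x,\qquad nd^2=e^{\beta(\omega_++o(1))}.$$
When $E_+$ is empty, $d=0$.

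Suppose that $E_-$ is not empty. Since $(EY)^2\le P(Y>0)\,EY^2=o(EY^2)$, we have
$$s_0^2=\mathrm{Var}(Y)\propto\max_{E_-}p_xm_x^2\propto e^{\beta\omega_-}.$$
Moreover
$$\frac{E|Y-EY|^3}{\sqrt n\,s_0^3}=O\Big(\sum_{x\in E_-}(np_x)^{-1/2}\Big)\longrightarrow0 .$$
Let $Y_1,\dots,Y_n$ be the values of $Y$ for the first $n$ excursions. By Lyapunov's condition, the partial sums of $(Y_j-EY)/(s_0\sqrt n)$ satisfy the invariance principle, and $\max_j|Y_j-EY|=o(s_0\sqrt n)$ in probability. If $E_-$ is empty, then $Y=0$ and we put $s_0=0$.

Let $s=s_0\sqrt n\vee nd$, which has the announced order. Observed at the ends of the excursions, $\Sigma/s$ has the limit stated in (i) if $\omega_->\omega_+$, and the limit stated in (ii) if $\omega_+>\omega_-$.

It remains to return to the original time. The time spent in $E_-$ during $n$ excursions has mean $o(n)$. Hence, in probability and uniformly in $k\le n$, the $k$-th excursion ends at time $k+o(n)$. During the $j$-th excursion, $\Sigma$ moves by at most
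$$m+Y_j\le2m+|Y_j-EY| .$$
Finally $m=o(s)$, because $\omega(t)\ge\omega(0)=-2U_*$ and $t>0$. This proves the two limits. The statements on the coverage follow by applying the functional $\mathbf T_n$. $\square$

*Proof of Corollary 3.* The function $\omega$ is continuous and piecewise linear, with slopes $0$ and $1$. Hence
$$|\mathcal B|=\omega(\infty)-\omega(0)=I^*+2U_* .$$
For $t=\infty$, the regenerative formula $\sigma^2=\mu_\beta(x_0)s_0^2$ gives $\sigma^2\propto e^{\beta I^*}$, in agreement with [9]. Also $\mathrm{Var}_{\mu_\beta}(h)\propto e^{-\beta U_*}$ and $\mu_\beta(\ln|\tilde h|)=-\beta U_*+O(1)$. This gives the exponent of $\rho_{\mathrm{int},h}$, and
$$2\Lambda_h=\beta|\mathcal B|+O(1),\qquad|\mathcal B|\ge U_*>0 .$$
Theorem 2 holds for arbitrary sequences $n(\beta)$. Its conclusions are therefore uniform when $\beta^{-1}\ln n$ stays in a compact subset of $(0,\infty]\setminus\mathcal T$. With Remark 2, this gives $N_\varepsilon(h)\ln2=\beta|\mathcal B|+o(\beta)$. $\square$

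## 6. Concluding remarks

Some restriction on the non-reversibility is needed in Theorem 1. On $\mathbb Z/2m\mathbb Z$, take $Q=(I+P)/2$, where $P$ is the rotation by one step. Let $h=1$ on an arc of length $m$ and $h=-1$ elsewhere. On centered functions,
$$(I+Q)(I-Q)^{-1}=I+2(I+P)(I-P)^{-1},$$
and the last term is skew-adjoint. Hence $\sigma=1$ and $\Lambda_h=0$. However, for $n\le m/2$, the path $\Sigma$ is exactly linear on $[0,n]$ from at least half of the starting points. Thus $N_{\varepsilon_0}(h)\ge\log_2m-1$, and the constant of Theorem 1 must grow with $K$.

The static term in (1) cannot be dropped either. For independent samples and the indicator of a set of small mass $p$, we have $\rho_{\mathrm{int},h}=1/2$. Yet all $n\le1/(4p)$ are $\varepsilon_0$-bad, by Remark 2.

Theorem 1 counts the bad scales, but does not locate them. In the example of Section 4, $\Lambda_U=3\beta/2+O(1)$ for every $a$, whereas bad run lengths occur up to $e^{(2a+1+o(1))\beta}$. The last bad run length is therefore not bounded by any fixed power of $e^{\Lambda_h}$.

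We have not determined how $C(K,\varepsilon)$ depends on $\varepsilon$. We have also not located the windows when there are several ground states, or when $h-h(x_0)$ changes sign. In the latter case, the example in Section 6 of [9] shows that even the exponent of $\sigma^2$ need not be determined by the costs. Theorem 1 still applies in both situations, uniformly in $\beta$, provided that $V(x,x)=0$ for all $x$.

## A. Appendix

The next lemma replaces orthogonality for non-normal resolvents. Its proof adapts the argument of James [12] for bases in super-reflexive spaces. A related estimate for Galerkin approximations is due to Feischl [7].

**Lemma 6.** *Let $(R_w)_{w>0}$ be commuting operators on a Hilbert space, and let $\Gamma\ge1$. Assume that $\|R_w\|\le\Gamma$, $\|I-R_w\|\le\Gamma$, and*
$$wR_w(I-R_{w'})=w'(I-R_w)R_{w'}\qquad(w,w'>0).$$
*Put $\Delta_w=R_w(I-R_w)$. There exist $C_\Gamma$ and $\vartheta>0$, depending only on $\Gamma$, such that for every finite $J\subset\mathbb Z$ and every vector $g$,*
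$$\sum_{k\in J}\|\Delta_{2^k}g\|\le C_\Gamma|J|^{1-\vartheta}\|g\| .$$

The resolvents of Section 5.2 satisfy the identity, both sides being equal to $ww'R_wR_{w'}\mathcal A^{-1}M$.

*Proof.* The identity gives
$$\|R_w\Delta_{w'}\|\le\Gamma^3w'/w,\qquad\|(I-R_w)\Delta_{w'}\|\le\Gamma^3w/w' .$$
Let $a_p$ be the supremum of $\|\sum_{k\in J}\Delta_{2^k}^*z_k\|$ over $|J|\le2^p$ and $\|z_k\|\le1$. Then $a_0\le\Gamma^2$.

If $|J|\le2^{p+1}$, choose $k_0$ so that $J\cap(-\infty,k_0]$ and $J\cap(k_0,\infty)$ each have at most $2^p$ elements. Let $X$ and $Y$ be the two corresponding sums, and let $R=R_{2^{k_0}}^*$. Summing geometric series, we get $\|RX\|\le2\Gamma^3$ and $\|(I-R)Y\|\le2\Gamma^3$. Since $Y=R(Y-X)+RX+(I-R)Y$,
$$\|Y\|\le\Gamma\|X-Y\|+4\Gamma^3,\qquad\text{so}\qquad\|X-Y\|^2\ge\frac{\|Y\|^2}{2\Gamma^2}-16\Gamma^4 .$$
The parallelogram law gives
$$a_{p+1}^2\le\Big(4-\frac1{2\Gamma^2}\Big)a_p^2+16\Gamma^4 .$$
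Hence $a_p\le C_\Gamma2^{p(1-\vartheta)}$ for some $\vartheta>0$. To conclude, take for $z_k$ a unit vector in the direction of $\Delta_{2^k}g$, and pair the sum with $g$. $\square$

## B. Appendix

We include a proof of the following maximal inequality, which is a standard consequence of the forward–backward martingale decomposition of Lyons and Zheng [16]; see also [2].

**Lemma 7.** *Under $(S_K)$, for every function $g$ and every $n\ge1$,*
$$E_\mu\max_{k\le n}|g(X_k)-g(X_0)|^2\le Cn\,\mathcal E_2(g).$$

*Proof.* The process $g(X_k)-g(X_0)+\sum_{l<k}(I-Q)g(X_l)$ is a martingale, whose increments have second moment $\mathcal E_2(g)$. By Doob's inequality, it remains to bound the sum.

By irreducibility, there is $f$ such that $(2I-Q-Q^*)f=(I-Q)g$. Then
$$2\mathcal E(f)=\langle f,(I-Q)g\rangle\le K\big(2\mathcal E(f)\,\mathcal E_2(g)\big)^{1/2},$$
so $\mathcal E(f)\le C\mathcal E_2(g)$. Put
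$$d_l=f(X_{l+1})-Qf(X_l),\qquad d_l^*=f(X_l)-Q^*f(X_{l+1}).$$
These are martingale differences, forward and backward in time respectively, with second moments at most $2\mathcal E(f)$. We have
$$\sum_{l<k}(I-Q)g(X_l)=\sum_{l<k}(d_l+d_l^*)+(I-Q^*)f(X_0)-(I-Q^*)f(X_k).$$
Doob's inequality, in both directions of time, bounds the martingale terms. The last two terms are bounded by
$$E_\mu\max_{k\le n}|(I-Q^*)f(X_k)|^2\le(n+1)\|(I-Q^*)f\|^2\le2(n+1)\mathcal E(f).\qquad\square$$

## References

1. Aldous, D.: Stopping times and tightness. Ann. Probab. **6**, 335–340 (1978)
2. Komorowski, T., Landim, C., Olla, S.: Fluctuations in Markov Processes. Springer (2012)
3. Atchadé, Y.F.: Markov chain Monte Carlo confidence intervals. Bernoulli **22**, 1808–1838 (2016)
4. Axelsson, A., Keith, S., McIntosh, A.: Quadratic estimates and functional calculi of perturbed Dirac operators. Invent. Math. **163**, 455–497 (2006)
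5. Brown, A., Rosenthal, J.S., Zhou, Q.: Markov chain CLTs: resolving open problems. arXiv:2609.07819 (2026)
6. Dupuis, P., Wu, G.-J.: Large deviation properties of the empirical measure of a metastable small noise diffusion. arXiv:2002.12722 (2020)
7. Feischl, M.: Inf-sup stability implies quasi-orthogonality. arXiv:2008.12198 (2020)
8. Freidlin, M.I., Wentzell, A.D.: Random Perturbations of Dynamical Systems. Springer (1984)
9. Gaudron, I., Trouvé, A.: Fluctuations of empirical means at low temperature for finite Markov chains with rare transitions in the general case. Probab. Theory Relat. Fields **111**, 215–251 (1998)
10. Glynn, P.W., Iglehart, D.L.: Simulation output analysis using standardized time series. Math. Oper. Res. **15**, 1–16 (1990)
11. Hochman, M.: On self-similar sets with overlaps and inverse theorems for entropy. Ann. Math. **180**, 773–822 (2014)
12. James, R.C.: Super-reflexive spaces with bases. Pacific J. Math. **41**, 409–419 (1972)
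13. Jones, R.L., Kaufman, R., Rosenblatt, J.M., Wierdl, M.: Oscillation in ergodic theory. Ergodic Theory Dynam. Systems **18**, 889–935 (1998)
14. Kipnis, C., Varadhan, S.R.S.: Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Commun. Math. Phys. **104**, 1–19 (1986)
15. Lezaud, P.: Chernoff and Berry–Esséen inequalities for Markov processes. ESAIM Probab. Stat. **5**, 183–201 (2001)
16. Lyons, T.J., Zheng, W.: A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque **157–158**, 249–271 (1988)
17. Meshalkin, L.D.: Limit theorems for Markov chains with a finite number of states. Theory Probab. Appl. **3**, 335–357 (1958)
18. Varadhan, S.R.S.: Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. Ann. Inst. H. Poincaré Probab. Statist. **31**, 273–285 (1995)
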